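# The Likelihood Increment of Sequential Conditioning in Ultrahigh Dimensional Generalized Linear Models: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Summary:** Sequential conditioning builds a generalized linear model one variable at a time, using the current fit as an offset. The main theorem of Zheng, Hong and Li (2020) says that every small model omitting a true variable admits a step that raises the log-likelihood by at least a constant times the squared signal strength. This note proves that theorem from the scalar Bernstein inequality and one Taylor expansion about the least false parameter. Subtracting the expansions at two points cancels the error of the offset to first order, so no empirical process theory is needed. The proof uses no additional assumptions, gives an explicit constant, and allows weaker rate conditions. The screening properties of the method follow in a few lines.

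**Key words:** Bernstein's inequality; forward selection; least false parameter; sequential conditioning; sure screening.

## 1. Introduction

When predictors far outnumber observations, a regression model is often built by screening. Fan and Lv (2008) ranked predictors by marginal association; Barut et al. (2016) ranked them given a fixed conditioning set; Wang (2009) studied forward regression in linear models. For generalized linear models (GLMs), Zheng, Hong and Li (2020), hereafter ZHL, proposed sequential conditioning (SC). Their theory rests on their Theorem 3.1, a uniform lower bound on the likelihood gained in one step. Pijyan et al. (2020) and Honda and Lin (2021) later treated related stepwise and varying coefficient procedures.

The difficulty is that the offset is random and comes from a misspecified model. ZHL handle it with four uniform bounds on the log-likelihood empirical process, two of which are suprema over parameter neighborhoods. They track both the fitted coefficients and the coefficient of the added variable around population targets. Another route is offered by the analyses of greedy methods in Shalev-Shwartz et al. (2010), Jalali et al. (2011) and Elenberg et al. (2018), which assume curvature bounds and expand at the current fit. The signal condition of ZHL, however, concerns the score at the least false parameter. Besides verifying curvature and locating the fit, that route must therefore compare the scores at the two points.

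The proof given here expands only at the least false parameter, which brings three simplifications. First, this point is not random, so only finitely many sample means need to be controlled. Second, the coefficient of the added variable is never estimated, because a deterministic trial value suffices. Third, the error of the offset cancels from the linear term, so the score at the fitted parameter never appears.

The individual tools are standard. Locating a maximizer by concavity follows Hjort and Pollard (1993) and Negahban et al. (2012). Quadratic bracketing at a population target appears in Spokoiny (2012), and Kuchibhotla (2018) gives related deterministic bounds uniformly over submodels. The entrywise comparison of Gram matrices is as in van de Geer and Bühlmann (2009), and trial steps along a coordinate are usual in the greedy literature above. The contribution is the short argument that combines them.

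Section 2 fixes notation, Section 3 states the results, and Section 4 comments on their scope. Complete proofs are in the Supporting Information that follows the references.

## 2. Sequentially Conditional Modeling

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_0,\dots,X_p)^{\mathrm T}$, $X_0=1$ and $p\ge2$. Given $\mathbf X$, the response has density
$$\exp\{Y\mathbf X^{\mathrm T}\beta_*-b(\mathbf X^{\mathrm T}\beta_*)+A(Y)\},$$
with $b$ convex and twice continuously differentiable. Put $\mu=b'$ and $\epsilon=Y-\mu(\mathbf X^{\mathrm T}\beta_*)$, so that $E(\epsilon\mid\mathbf X)=0$. The true model is $\mathcal M=\{0\}\cup\{j:\beta_{*j}\ne0\}$. Writing $\mathbb E_n$ for the sample mean, the log-likelihood is the concave function
$$\ell(\beta)=\mathbb E_n\{Y\mathbf X^{\mathrm T}\beta-b(\mathbf X^{\mathrm T}\beta)\}.$$

For $S\subseteq\{0,\dots,p\}$, let $\mathbb R^S$ be the set of vectors in $\mathbb R^{p+1}$ supported on $S$. The fit $\widehat\beta_S$ maximizes $\ell$ over $\mathbb R^S$, and the least false parameter $\beta_S^*$ is the maximizer of $E\ell$ over $\mathbb R^S$. The score at $\beta_S^*$ and its mean are
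$$g_S=\nabla\ell(\beta_S^*)=\mathbb E_n[\{Y-\mu(\mathbf X^{\mathrm T}\beta_S^*)\}\mathbf X],\qquad \gamma_S=Eg_S .$$
Let $e_j$ be the $j$th coordinate vector. The increment from adding $X_j$ with offset $\mathbf X^{\mathrm T}\widehat\beta_S$ is
$$\Delta_j(S)=\max_{t\in\mathbb R}\ell(\widehat\beta_S+te_j)-\ell(\widehat\beta_S).$$
In ZHL's notation this is $\ell_{S\cup\{j\}}\{\widehat\beta_{j|S}(\widehat\beta_S)\mid\widehat\beta_S\}-\ell_S(\widehat\beta_S)$.

The SC path starts at $S_0=\{0\}$. It forms $S_{k+1}$ by adding an index $j\notin S_k$ that maximizes $\Delta_j(S_k)$, and then refits. Refitting cannot lower the likelihood, so
$$\ell(\widehat\beta_{S_{k+1}})-\ell(\widehat\beta_{S_k})\ge\max_{j\notin S_k}\Delta_j(S_k).\tag{1}$$
The extended Bayesian information criterion (EBIC; Chen and Chen, 2008) stops at the first $k$ for which the left side of (1) is below $\lambda_n=(\log n+2\eta\log p)/(2n)$, where $\eta\ge0$.

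## 3. Theoretical Properties

The conditions are those of ZHL. The quantities $p$, $\rho$ and $\mathcal M$ may depend on $n$, while the constants $L,K,M,\kappa_{\min},\kappa_{\max},C>0$ and $\alpha\ge0$ do not.

(A) An integer $\rho\ge|\mathcal M|$ satisfies $\rho\log p=o(n^{1/3})$, and $\|\beta_S^*\|_1\le L$ whenever $|S|\le\rho$.

(B) $\|\mathbf X\|_\infty\le K$.

(C) $E|\epsilon|^m\le m!M^m$ for every integer $m\ge2$.

(D) $\kappa_{\min}\|h\|_2^2\le E(\mathbf X^{\mathrm T}h)^2\le\kappa_{\max}\|h\|_2^2$ whenever $h$ has at most $\rho$ nonzero entries.

(E) $\max_{j\in\mathcal M\setminus S}|\gamma_{S,j}|>Cn^{-\alpha}$ whenever $|S|\le\rho$ and $\mathcal M\not\subseteq S$. Also $\rho n^{4\alpha-1}\log p\to0$.

As in ZHL, $\tau$ is a large constant, and on $[-\tau KL,\tau KL]$
$$|b|\le b_{\max},\qquad|\mu|\le\mu_{\max},\qquad0<\sigma_{\min}\le b''\le\sigma_{\max}.$$
Any $\tau\ge3$ will do. Since (A) and (E) involve limits, the results here, like those of ZHL, concern all sufficiently large $n$.

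Two facts follow from the definition of $\beta_S^*$ for $|S|\le\rho$. The first-order condition gives $\gamma_{S,j}=0$ for $j\in S$. Also, the gradient of the concave function $E\ell$ vanishes at $\beta_*$, so $\beta_S^*=\beta_*$ when $\mathcal M\subseteq S$. In particular, $\|\beta_*\|_1\le L$.

The main result is Theorem 3.1 of ZHL, with an explicit constant and with their factor 24 reduced to 4.

**THEOREM 3.1:** *Assume* (A)–(E). *Put $c=\min\{L,\,C/(2\sigma_{\max}K^2)\}$ and $C_1=cC/4$. There is an event $\Omega$ of probability at least $1-4\exp(-6\rho\log p)$ on which*
$$\max_{j\notin S}\Delta_j(S)\ge C_1n^{-2\alpha}$$
*for every $S$ with $|S|<\rho$ and $\mathcal M\not\subseteq S$.*

The total gain in likelihood is bounded, so such increments cannot continue for long. This gives ZHL's Corollary 3.1 on the same event.

**COROLLARY 3.1:** *Assume* (A)–(E) *and*
$$N:=2C_1^{-1}\{(\sqrt2M+2\mu_{\max})\tau KL+b_{\max}\}n^{2\alpha}<\rho .$$
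*Then, on $\Omega$, $\mathcal M\subseteq S_k$ for some $k\le N/2$.*

When noise variables have small mean scores, ZHL's Theorem 3.2 bounds the number of steps by a multiple of $|\mathcal M|$. The expansion used for Theorem 3.1 shows that no step is wasted.

**THEOREM 3.2:** *Assume* (A)–(E), *and that $\max_{j\notin S\cup\mathcal M}|\gamma_{S,j}|=o(n^{-\alpha})$ uniformly over $|S|\le\rho$. Then $S_{|\mathcal M|-1}=\mathcal M$ on $\Omega$.*

The last result concerns the stopping rule.

**THEOREM 3.3:** *Assume* (A)–(E). *There is a constant $C_2$ such that, on $\Omega$, the following hold at every step with $|S_k|<\rho$.*

(i) *If $\eta\log p=o(n^{1-2\alpha})$ and $\mathcal M\not\subseteq S_k$, the EBIC stopping criterion is not met.*

(ii) *If $\eta\ge C_2\rho^2$ and $\mathcal M\subseteq S_k$, it is met.*

Every fixed $\eta$ satisfies the requirement in (i), and $\eta=C_2\rho^2$ satisfies both. Part (ii) differs from ZHL's Theorem 3.3, whose statement places no restriction on $\eta$. Some restriction is necessary, as an example at the end of the Supporting Information shows.

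## 4. Concluding Remarks

The proof of Theorem 3.1 uses neither $\kappa_{\max}$ nor standardization of the covariates. It uses the rates in (A) and (E) only through their consequences
$$\rho^3\log p=o(n),\qquad\rho^2\log p=o(n^{1-2\alpha}).$$
For bounded $\rho$ and polynomial $p$, these allow every $\alpha<1/2$, whereas (E) requires $\alpha<1/4$.

The fits above are unconstrained, and their existence is part of the proof. If the parameter space is instead restricted to $\|\beta\|_1\le\tau L$, Theorem 3.1 is unchanged, because the fits and the trial points lie in that ball. The smallest $\eta$ that guarantees exact stopping is not determined here.

## Supporting Information

### A: Proof of the main theorem

*Proof of Theorem 3.1:* Put
$$B=2K(M+2\mu_{\max}+K),\qquad\delta=8B\sqrt{\frac{\rho\log p}{n}},\qquad r=\frac{5\rho\delta}{\sigma_{\min}\kappa_{\min}}.$$
Condition (A) gives $\rho\delta\to0$, and (E) gives $n^{2\alpha}\delta\to0$. Hence
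$$\rho\delta\to0,\qquad\rho\delta^2=o(n^{-2\alpha}).\tag{2}$$
In particular, $r\delta=o(n^{-2\alpha})$ and $\delta=o(n^{-\alpha})$. Take $n$ so large that $\delta\le B$, $r\le L$ and $\rho\delta\le\kappa_{\min}/2$.

Let $\Omega$ be the event
$$\max_{|S|\le\rho}\|g_S-\gamma_S\|_\infty\le\delta,\qquad\max_{j,q}|\mathbb E_n(X_jX_q)-E(X_jX_q)|\le\delta .$$
Lemma 1 below, a union bound, shows that $\Omega$ has the stated probability. The rest of the argument is deterministic on $\Omega$.

Fix $S$ with $|S|\le\rho$, and write $Q(h)=\mathbb E_n(\mathbf X^{\mathrm T}h)^2$. If $\|\beta_S^*+h\|_1\le3L$, then both $\mathbf X_i^{\mathrm T}\beta_S^*$ and $\mathbf X_i^{\mathrm T}(\beta_S^*+h)$ lie in $[-3KL,3KL]$. Taylor's formula for $b$ therefore gives
$$\ell(\beta_S^*+h)-\ell(\beta_S^*)=g_S^{\mathrm T}h-R(h),\qquad\frac{\sigma_{\min}}2Q(h)\le R(h)\le\frac{\sigma_{\max}}2Q(h).\tag{3}$$

*Step 1: the fit is near $\beta_S^*$.* Let $h\in\mathbb R^S$. Since $\gamma_S$ vanishes on $S$, we have $g_S^{\mathrm T}h\le\delta\|h\|_1$. By (D) and $\|h\|_1^2\le\rho\|h\|_2^2$,
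$$Q(h)\ge\kappa_{\min}\|h\|_2^2-\delta\|h\|_1^2\ge\frac{\kappa_{\min}}2\|h\|_2^2\ge\frac{\kappa_{\min}}{2\rho}\|h\|_1^2.\tag{4}$$
For $\|h\|_1=r$, it follows that
$$\ell(\beta_S^*+h)-\ell(\beta_S^*)\le r\delta-\frac{\sigma_{\min}\kappa_{\min}r^2}{4\rho}=-\frac{r\delta}4 .$$
By concavity, this difference is at most $-\delta\|h\|_1/4$ whenever $\|h\|_1\ge r$. Thus $\ell$ attains its maximum on $\mathbb R^S$, and on every line in $\mathbb R^S$, and $\widehat h=\widehat\beta_S-\beta_S^*$ satisfies $\|\widehat h\|_1<r$. Applying (3) at $\widehat h$,
$$0\le\ell(\widehat\beta_S)-\ell(\beta_S^*)\le r\delta-\frac{\sigma_{\min}}2Q(\widehat h).\tag{5}$$

*Step 2: the error of the fit cancels.* Suppose now that $|S|<\rho$ and $\mathcal M\not\subseteq S$. By (E), choose $j\notin S$ with $|\gamma_{S,j}|>Cn^{-\alpha}$. Put $t=cn^{-\alpha}\operatorname{sign}(\gamma_{S,j})$, so that $\|\widehat\beta_S+te_j\|_1\le L+r+c\le3L$.

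Subtract (3) at $\widehat h$ from (3) at $\widehat h+te_j$. The terms $g_S^{\mathrm T}\widehat h$ cancel, leaving
$$\begin{aligned}
\Delta_j(S)&\ge t\,g_{S,j}-R(\widehat h+te_j)+R(\widehat h)\\
&\ge t\,g_{S,j}-\sigma_{\max}\{K^2t^2+Q(\widehat h)\}\\
&\ge c\,(C-\sigma_{\max}K^2c)\,n^{-2\alpha}-cn^{-\alpha}\delta-\frac{2\sigma_{\max}}{\sigma_{\min}}\,r\delta .
\end{aligned}$$
The second line uses $R(\widehat h)\ge0$, $Q(u+v)\le2Q(u)+2Q(v)$ and (B). The third uses $|g_{S,j}-\gamma_{S,j}|\le\delta$ and (5).

By the choice of $c$, the first term in the last line is at least $2C_1n^{-2\alpha}$. The other two terms do not depend on $S$, and are $o(n^{-2\alpha})$ by (2). Hence $\Delta_j(S)\ge C_1n^{-2\alpha}$ for large $n$, uniformly in $S$. ∎

### B: The union bound

Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.11) is used in the following form. If $W_1,\dots,W_n$ are independent copies of a centered variable $W$ with $E|W|^m\le m!B^m$ for all $m\ge2$, then
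$$P(|\mathbb E_nW|>\delta)\le2\exp\{-n\delta^2/(4B^2+2B\delta)\}.$$

**LEMMA 1:** *Under* (A)–(C), *if $\delta\le B$ then $P(\Omega^c)\le4\exp(-6\rho\log p)$.*

*Proof:* The event $\Omega$ concerns the sample means of the variables $Z=X_jX_q$ and $Z=\{Y-\mu(\mathbf X^{\mathrm T}\beta_S^*)\}X_j$ with $|S|\le\rho$. Since $p+2\le p^2$, their number is at most
$$(p+1)^2+(p+1)(p+2)^\rho\le2p^{4\rho}.$$
Each satisfies $|Z|\le K(|\epsilon|+2\mu_{\max}+K)$. By (C) and Minkowski's inequality,
$$(E|Z-EZ|^m)^{1/m}\le2(E|Z|^m)^{1/m}\le(m!)^{1/m}B .$$
So each sample mean deviates from its expectation by more than $\delta$ with probability at most $2\exp\{-n\delta^2/(6B^2)\}\le2p^{-10\rho}$. Summing gives $4p^{-6\rho}$. ∎

### C: Proofs of the consequences

The three proofs below take place on $\Omega$. By Step 1, $\|\widehat\beta_S\|_1\le2L$ whenever $|S|\le\rho$.

*Proof of Corollary 3.1:* Let $k=\lfloor N/2\rfloor+1$, and suppose that none of $S_0,\dots,S_{k-1}$ contains $\mathcal M$. Then $\rho\ge|\mathcal M|\ge2$, so $|S_{k-1}|=k<\rho/2+1\le\rho$. Theorem 3.1, inequality (1) and concavity give
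$$kC_1n^{-2\alpha}\le\ell(\widehat\beta_{S_k})-\ell(\widehat\beta_{S_0})\le\ell(\widehat\beta_{S_k})-\ell(0)\le g_\emptyset^{\mathrm T}\widehat\beta_{S_k}\le2L(2K\mu_{\max}+\delta).$$
Here $g_\emptyset=\nabla\ell(0)$, whose mean $E[\{\mu(\mathbf X^{\mathrm T}\beta_*)-\mu(0)\}\mathbf X]$ has entries bounded by $2K\mu_{\max}$. For large $n$, the right side is at most $2\mu_{\max}\tau KL$. This forces $k\le N/2$, a contradiction. ∎

*Proof of Theorem 3.2:* Let $S\subsetneq\mathcal M$, $j\notin\mathcal M$ and $T=S\cup\{j\}$, so that $|T|\le\rho$. By (2) and the hypothesis, uniformly in $S$ and $j$,
$$G^2:=\sum_{q\in T}g_{S,q}^2\le\rho\delta^2+(\delta+|\gamma_{S,j}|)^2=o(n^{-2\alpha}).$$
Apply (3) to $h=\widehat\beta_T-\beta_S^*$, and use (4) for the set $T$:
$$\Delta_j(S)\le\ell(\widehat\beta_T)-\ell(\beta_S^*)\le G\|h\|_2-\frac{\sigma_{\min}\kappa_{\min}}4\|h\|_2^2\le\frac{G^2}{\sigma_{\min}\kappa_{\min}}.$$
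For large $n$ this is below $C_1n^{-2\alpha}$, so by Theorem 3.1 the index $j$ is not selected. Starting from $S_0\subseteq\mathcal M$, SC therefore adds only members of $\mathcal M$ until it has them all. ∎

*Proof of Theorem 3.3:* For (i), note that (2) forces $\alpha<1/2$, so $\lambda_n=o(n^{-2\alpha})$. By Theorem 3.1, the left side of (1) is at least $C_1n^{-2\alpha}>\lambda_n$.

For (ii), we have $\beta_{S_k}^*=\beta_{S_{k+1}}^*=\beta_*$. Put $C_2=320B^2/(\sigma_{\min}\kappa_{\min})$. Then (5) gives
$$\ell(\widehat\beta_{S_{k+1}})-\ell(\widehat\beta_{S_k})\le\ell(\widehat\beta_{S_{k+1}})-\ell(\beta_*)\le r\delta=\frac{C_2\rho^2\log p}{n}<\lambda_n .\qquad∎$$

*Example (exact stopping requires a restriction on $\eta$).* Let $Y=1+X_1+\epsilon$, where $X_1,\dots,X_p$ are independent uniform signs and $\epsilon$ is an independent standard normal variable. Take $p=n^2$, $\rho=3$, $\alpha=1/8$ and $\eta=1/2$. Then $\beta_S^*$ is the restriction of $\beta_*$ to $S$, and $\gamma_{S,j}$ equals 1 for $j\in\mathcal M\setminus S$ and 0 otherwise. The hypotheses of Theorem 3.2 hold, so $S_1=\mathcal M=\{0,1\}$ with probability tending to one.

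Let $x_j$ be the $j$th design column, $H$ the orthogonal projection onto the span of $x_0$ and $x_1$, and $\boldsymbol\epsilon$ the vector of errors. For $j\ge2$,
$$2n\Delta_j(\mathcal M)=Z_j^2,\qquad Z_j=n^{-1/2}x_j^{\mathrm T}(I-H)\boldsymbol\epsilon .$$
With probability tending to one, the design satisfies the second inequality defining $\Omega$. Given such a design, the $Z_j$ are jointly centered Gaussian, with variances $1+O(\delta)$ and correlations at most some positive $a_n=O(\delta)$.

Slepian's (1962) inequality states that raising the correlations of a centered Gaussian vector with unit variances makes its maximum stochastically smaller. The maximum of the standardized $Z_j$ thus stochastically dominates
$$\sqrt{a_n}\,V_1+\sqrt{1-a_n}\max_{2\le j\le p}V_j=\{1+o_p(1)\}\sqrt{4\log n},$$
where the $V_j$ are independent standard normal variables. Since $2n\lambda_n=3\log n$, inequality (1) shows that SC continues past the true model with probability tending to one.
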